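\documentclass{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{Almost Minimum Differentiation in Varian's Duopoly\\ with Few, High-Value Captive Consumers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study location choice followed by price competition in a duopoly. Each firm has a mass $\lambda\le1$ of captive consumers with reservation value $r$, and the firms compete for a unit mass of shoppers, all of whom buy. Transportation costs are bounded but otherwise arbitrary. There are three main results. First, as $\lambda\to0$ and $\lambda r\to\infty$, a firm's profit in excess of $\lambda r$ tends, in every price equilibrium, to the positive part of its advantage in \emph{mean} transportation cost. Second, in the same limit and in any compact product space, at least one firm approximately minimizes mean transportation cost. Both do so if the equilibrium is symmetric or if a quality shock can favor either firm. Third, let shoppers have quadratic costs and any bounded, full-dimensional distribution in $\mathbb R^d$ whose mean is an interior location, and let captives be indifferent to location. If $\lambda$ is small and $\lambda^3r$ is large, then in \emph{every} subgame perfect equilibrium both firms locate within a distance of order $\lambda$ of the mean shopper, and this order is exact. Thus an arbitrarily small mass of sufficiently valuable captives turns the maximum differentiation of d'Aspremont, Gabszewicz and Thisse into almost minimum differentiation.
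\end{abstract}

\newpage
\section{Introduction}
Hotelling (1929) argued that two competing sellers end up side by side at the center of the market. D'Aspremont et al.\ (1979) showed that his argument fails, and that with quadratic transportation costs the sellers move as far apart as they can. Their explanation, that firms differentiate in order to relax price competition, has become the standard one. It concerns markets with deterministic prices. When some consumers are captive, firms may instead hold random sales, as in Varian (1980). This article asks whether firms that hold sales still want to differentiate.

Nakagawa (2017) raised this question by adding a location stage to Varian's model. In his mixed price equilibria, the firm farther from the shoppers earns only its captive profit, and the nearer firm collects its advantage in transportation cost. However, all of his shoppers live at one point. They agree about which product is better, so moving apart cannot divide them between the firms, and the force identified by d'Aspremont et al.\ is absent. Once shoppers are spread out, that force returns, and the usual indifference conditions no longer give the price distributions in closed form.

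We allow any distribution of shoppers and evaluate equilibrium profits without solving for the strategies. Each firm has a mass $\lambda\le 1$ of captives with reservation value $r$. Shoppers have mass one and always buy, and transportation costs are bounded. We focus on markets in which captives are few but valuable, so that $\lambda$ is small and $\lambda r$ is large relative to transportation costs. Because d'Aspremont et al.\ place no bound on willingness to pay, it is natural to perturb their model in this direction. We call profit in excess of the captive monopoly profit a \emph{rent}.

First, we show that Nakagawa's profit formula is approximately valid for every taste distribution (Proposition~\ref{profit}). Suppose that shoppers are willing to pay $b$ more on average for Firm 1's product, and that transportation costs are at most $T$. If $\lambda r/T$ is large, then in every price equilibrium
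\[
\text{Firm 1's rent}=\max\{b,0\}+O\!\left(\lambda T+\frac{T^2}{\lambda r}\right).
\]
The constant is absolute. No density, symmetry or log-concavity is required. Disagreement among shoppers, which is the source of profit in the standard model, appears only in the error term.

Second, we determine locations in an arbitrary compact product space as $\lambda\to0$ and $\lambda r\to\infty$ (Proposition~\ref{general}). At least one firm approximately minimizes the shoppers' mean transportation cost. Both do so in a symmetric equilibrium, and rents are then dissipated. Both also do so in every equilibrium if a shock to relative quality, however small, can favor either firm. This covers Hotelling's linear costs.

Third, and most importantly, with quadratic costs neither symmetry nor a shock is needed (Proposition~\ref{main}). Let shoppers have any bounded distribution in $\mathbb R^d$ with nonsingular covariance, let their mean be an interior location, and let captives be indifferent to location. If $\lambda$ is small and $\lambda^3r$ is large, then in every subgame perfect equilibrium, pure or mixed, both firms are within $O(\lambda)$ of the mean shopper with probability one. The order $\lambda$ is exact, and rents are of exact order $\lambda^2$. An equilibrium exists when a public lottery may select among price equilibria (Proposition~\ref{exist}).

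Section 2 describes the model. Section 3 treats the price game and Section 4 the location game. Section 5 concludes. The longer proofs are in the appendices.

\subsection{Literature}
D'Aspremont et al.\ (1983) showed that, under assumptions following Hotelling's, a tendency to agglomerate is incompatible with the existence of equilibrium prices at all locations. For linear costs and mixed prices, the computations of Osborne and Pitchik (1987) place the firms about $0.27$ from the ends. With several characteristics, Irmen and Thisse (1998) found maximum differentiation in the dominant one.

The known ways of recovering agglomeration shelter the firms from price competition by other means. These include a large second source of heterogeneity (de Palma et al.\ 1985), collusion (Jehiel 1992; Friedman and Thisse 1993), and prices that must signal quality (Bester 1998). With unbounded prices, even identical firms have profitable mixed equilibria (Baye and Morgan 1999). In our model prices are bounded, pricing is one-shot and noncooperative, and the conclusions hold whichever price equilibria are played.

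On the side of sales, Narasimhan (1988) solved the duopoly with identical shoppers. Shilony (1977) and Raju et al.\ (1990) studied consumers who switch at a fixed price difference. Sinitsyn (2008) showed that mixed price equilibria have finite support when heterogeneous tastes make demand analytic. Oertel and Schmutzler (2021) combined taste heterogeneity with an incumbent's captives to study entry. The closest work is Nakagawa (2017), from which we take the two-stage game and the form of the profit formula. We know of no earlier formula of this kind for arbitrary tastes.

Varian's model is closely related to the all-pay auction; see Baye et al.\ (1992). Che and Gale (2000) and Ewerhart (2017) showed that contests with little noise resemble that auction. Convergence to the noiseless game is not enough for our purpose, because the entire effect of location lies in the first-order correction. Our proof of Lemma~\ref{pair} adapts the classical argument by which strategies from two equilibria of a constant-sum game are exchanged.

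\section{The Model}
Firms 1 and 2 simultaneously choose locations $z_1,z_2$ in a compact metric space $Z$. They observe these choices and then simultaneously set prices. Production is costless. The rival of Firm $i$ is denoted by $j$.

Firm $i$ has a mass $\lambda\in(0,1]$ of captives, each of whom buys one unit at any price up to $r_i=r-c_i(z_i)$. There is also a unit mass of shoppers with types $\theta$. Each shopper buys one unit from the firm with the lower delivered price $p_i+c(z_i,\theta)$, and ties are split equally. The transportation costs $c,c_1,c_2$ are continuous in location and take values in $[0,\bar T]$, where $0<\bar T<r$. The cost $c$ is measurable in $\theta$.

We restrict Firm $i$'s price to $[0,r_i]$. As in Nakagawa (2017, Lemma 1), this restriction can be derived from the shoppers' reservation value $y$. Suppose that $r+\bar T\le y<(1+\lambda)(r-\bar T)$, which is possible whenever $\lambda r>3\bar T$. All shoppers then buy at admissible prices. A price above $r_i$ that attracts a mass $m\le1$ of shoppers earns at most $ym<r_i(\lambda+m)$, so it is strictly worse than $r_i$.

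An \emph{equilibrium} of the two-stage game is a subgame perfect equilibrium in measurable, possibly mixed, strategies. We allow, but do not require, a public lottery after the location stage that selects among the equilibria of the price subgame. The lottery is needed only for the following existence result. All later results apply with or without it.

\begin{prop}\label{exist}
Every price subgame has a mixed strategy equilibrium, and the two-stage game has an equilibrium with a public lottery.
\end{prop}
\begin{proof}
See Appendix A.
\end{proof}

\section{Price Game}
A price subgame is described by $\lambda,r_1,r_2$ and the distribution of
\[
\xi=c(z_2,\theta)-c(z_1,\theta).
\]
In this section $\xi$ can be any bounded random variable. Write $\xi_1=\xi$, $\xi_2=-\xi$, $b_i=\E\xi_i$ and $b=b_1$. Let $T$ be any positive number such that $|\xi|\le T$ and $r-T\le r_i\le r$, and put
\[
\eps=\frac{T}{\lambda r}.
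\]
Throughout this section and Appendices B and C, we assume $\eps\le\eps_0$, where $\eps_0>0$ is a sufficiently small absolute constant. All constants implied by $O(\cdot)$ are absolute.

Fix an equilibrium with random prices $P_1,P_2$ and profits $\pi_1,\pi_2$. The variables $P_1,P_2,\xi$ are independent. For every $p>0$, define
\[
D_i(p)=\lambda+\Pr(P_j+\xi_i>p)+\tfrac12\Pr(P_j+\xi_i=p).
\]
This function is nonincreasing, and for $p\le r_i$ it is Firm $i$'s expected demand. Hence
\begin{equation}\label{br}
D_i(p)\le\pi_i/p\qquad\text{for }0<p\le r_i .
\end{equation}
We call such a price \emph{optimal} if equality holds. The price $P_i$ is optimal with probability one. Thus $X_i=\pi_i/P_i$ is Firm $i$'s expected demand at its own price, and
\begin{equation}\label{cover}
\lambda\le X_i\le1+\lambda,\qquad \E X_1+\E X_2=1+2\lambda .
\end{equation}
Firm $i$'s rent is $R_i=\pi_i-\lambda r_i\ge0$. We write $x^+=\max\{x,0\}$.

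\begin{prop}\label{profit}
If $\eps\le\eps_0$, then in every equilibrium of the price game
\begin{align}
\pi_1-\pi_2&=(1+\lambda)b+O\big((\lambda^2+\eps)T\big),\label{diff}\\
R_i&=b_i^++O\big((\lambda+\eps)T\big),\qquad i=1,2.\label{rent}
\end{align}
\end{prop}
\begin{proof}
This follows from Lemmas~\ref{top}--\ref{shift}. See Appendix B.
\end{proof}

\begin{remark}
Two effects are at work. Near the top of the price distribution, a firm sells to little more than its captives. A price cut large enough to override every shopper's taste then costs only $O(\lambda T)$, and this limits the rent that both firms can keep. Lower down, the rival's price is spread over a range much wider than $T$. Every shopper is then about equally likely to be the marginal one, so the difference in profits reflects the mean taste.
\end{remark}

Formula \eqref{rent} does not rank the locations of a firm that is at a disadvantage, because all of its rent lies in the error term. The next two lemmas provide the finer information that we need. The first shows that a large rent for one firm leaves very little for the other.

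\begin{lem}\label{weak}
There is an absolute constant $C_0$ with the following property. Let $r_1=r_2=r$ and $0<w\le T$. Let $\xi_*$ be the least point of the support of $\xi$, and put $\omega=\Pr(\xi\le\xi_*+w)$. In any equilibrium with $R_1\ge C_0\lambda T/\omega$,
\[
R_1R_2\le C_0\lambda^2Tw .
\]
\end{lem}
\begin{proof}
See Appendix C.
\end{proof}

The second shows that, when shoppers disagree, rents cannot be negligible in both of two markets with nearby reservation values.

\begin{lem}\label{pair}
There is an absolute constant $c_0>0$ with the following property. Consider two price games with the same $\lambda$. The first has taste difference $\xi$ and $r_1=r_2=r$. The second has taste difference $\hat\xi=\xi+\Delta$, with $\Delta$ constant, and $\hat r_1=\hat r_2=r+H$. Suppose that $|\xi|,|\hat\xi|\le T$ and
\[
0<H\le T,\qquad |\Delta|\le HT/r,\qquad T^2\le c_0\lambda^4Hr .
\]
Suppose also that $\Pr(\hat\xi\ge H)\ge\alpha$ and $\Pr(\hat\xi\le-H)\ge\alpha$, where $\alpha>0$. Then, in at least one of the two games, every equilibrium gives some firm a rent of at least $c_0\alpha\lambda H$.
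\end{lem}
\begin{proof}
See Appendix C.
\end{proof}

\section{Location Game}
\paragraph{Arbitrary Transportation Costs}
Define the excess mean transportation cost of a location, and an error level, by
\[
g(z)=\E c(z,\theta)-\min_{z'\in Z}\E c(z',\theta),\qquad
\eta=\lambda\bar T+\frac{\bar T^2}{\lambda r}.
\]
For uniformly distributed shoppers on $[0,1]$, both $c=\tau|z-\theta|$ and $c=\tau(z-\theta)^2$ give $g(z)=\tau(z-1/2)^2$. Note that $\eta\to0$ as $\lambda\to0$ and $\lambda r\to\infty$.

\begin{prop}\label{general}
Let $\lambda r\ge2\bar T/\eps_0$.
\begin{enumerate}
\item[(a)] In every equilibrium, $\E\min\{g(z_1),g(z_2)\}=O(\eta)$.
\item[(b)] In every equilibrium in which $g(z_1)$ and $g(z_2)$ have the same distribution, $\E g(z_i)=O(\eta)$ and each firm's expected profit is $\lambda r+O(\eta)$.
\item[(c)] Suppose that a quality shock $\zeta$ is added to every shopper's value for Firm 1's product. The shock is independent of locations and is publicly revealed between the two stages. It satisfies $|\zeta|\le\bar T$ and takes each sign with positive probability. Then in every equilibrium, with probability one,
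\[
g(z_1)=O\big(\eta\bar T/\E\zeta^+\big),\qquad g(z_2)=O\big(\eta\bar T/\E(-\zeta)^+\big).
\]
\end{enumerate}
\end{prop}
\begin{proof}
Write $g_i=g(z_i)$. By Proposition~\ref{profit} with $T=2\bar T$, Firm $i$'s profit in any subgame is $\lambda r+(g_j-g_i)^++O(\eta)$. By moving to a zero of $g$, it obtains $\lambda r+\E g_j+O(\eta)$. Since $g_j-(g_j-g_i)^+=\min\{g_1,g_2\}$, part (a) follows.

In part (b), Firm $i$ has best responses at which $g$ is arbitrarily close to the essential supremum of $g_j$. Its equilibrium profit is therefore $\lambda r+O(\eta)$. The deviation above then gives $\E g_j=O(\eta)$.

In part (c), Firm 1's profit in a subgame is $\lambda r+(\zeta+g_2-g_1)^++O(\eta)$. Fix a best response $z_1$. Up to $O(\eta)$, moving from $z_1$ to a zero of $g$ gains
\[
\E\min\{g_1,(\zeta+g_2)^+\}\ge\E\min\{g_1,\zeta^+\}\ge g_1\E\zeta^+/\bar T .
\]
The last expression must therefore be $O(\eta)$. Firm 2 is treated in the same way.
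\end{proof}

Part (b) extends, in approximate form, the rent dissipation in Nakagawa's symmetric equilibrium. His model also has asymmetric equilibria in which one firm is at the center and the other is at an end. We now give conditions under which nothing of that kind survives.

\paragraph{Quadratic Transportation Costs}
For the rest of this section we assume the following.
\begin{enumerate}
\item[(Q)] $Z$ is a compact subset of $\mathbb R^d$. The type $\theta$ is a bounded random vector in $\mathbb R^d$ with nonsingular covariance matrix, and $\E\theta$ is an interior point of $Z$. Shoppers' costs are $c(z,\theta)=\tau|z-\theta|^2$ with $\tau>0$, and $c_1=c_2=0$.
\end{enumerate}
Given an equilibrium, let $a$ be the greatest distance from $\E\theta$ of a point in the support of either firm's location strategy. Let $V_i$ be Firm $i$'s expected profit minus $\lambda r$.

\begin{prop}\label{main}
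Under (Q), there is a constant $K$, depending only on $Z$ and the distribution of $\theta$, with the following property. If $\lambda\le1/K$ and $\lambda^3r\ge K\tau$, then in every equilibrium
\[
\frac{\lambda}{K}\le a\le K\lambda
\qquad\text{and}\qquad
\frac{\tau\lambda^2}{K}\le V_i\le K\tau\lambda^2,\quad i=1,2 .
\]
\end{prop}

Choose the origin and the units of length and money so that $\E\theta=0$, $\tau=1$, and both $Z$ and $\theta$ lie in the unit ball. This affects only the value of $K$. Then
\[
\xi=|z_2|^2-|z_1|^2+2(z_1-z_2)\cdot\theta,\qquad b=|z_2|^2-|z_1|^2 .
\]
We may use any positive $T$ with $4|z_1-z_2|\le T\le8$. For large $K$, we then have $\eps\le8/(\lambda r)\le\lambda^2\le\eps_0$. By Proposition~\ref{profit}, there is an absolute constant $C_1\ge1$ such that, in every equilibrium of every subgame,
\begin{equation}\label{quad}
|R_i-b_i^+|\le C_1\lambda|z_1-z_2|,\qquad
|R_1-R_2-(1+\lambda)b|\le C_1\lambda^2|z_1-z_2| .
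\end{equation}
For $z_1=z_2$ this follows by letting $T\to0$. Fix an equilibrium of the two-stage game, and let $R_i(z_1,z_2)$ be Firm $i$'s expected rent after $(z_1,z_2)$.

\begin{lem}\label{secure}
There is $\gamma>0$, depending only on the distribution of $\theta$, such that $V_i\ge\gamma\lambda^2$ for $i=1,2$ whenever $K$ is sufficiently large.
\end{lem}
\begin{proof}
Let Firm 1 choose the origin with probability $1/2$. With the remaining probability, let it choose a uniformly distributed point of the ball $B$ of radius $3C_1\lambda$ about the origin. For large $K$, $B\subset Z$. We show that this strategy earns an expected rent of at least $\gamma\lambda^2$ against each fixed $z_2$. Recall that rents are never negative.

If $|z_2|\ge2C_1\lambda$, then \eqref{quad} gives $R_1(0,z_2)\ge|z_2|^2/2\ge2\lambda^2$. We may thus assume $|z_2|<2C_1\lambda$.

Let $v>0$ be the least eigenvalue of the covariance matrix, and put $\alpha=v/8$. For a unit vector $e$, the variable $e\cdot\theta$ lies in $[-1,1]$ and has mean zero, so $\E(e\cdot\theta)^+=\E|e\cdot\theta|/2\ge v/2$. Consequently,
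\begin{equation}\label{tails}
\Pr(e\cdot\theta\ge2\alpha)\ge\alpha\qquad\text{for every unit vector }e .
\end{equation}
We may take $c_0\le1$ in Lemma~\ref{pair}. Put $\sigma=c_0\alpha^2/8$. Fix a unit vector $e$ with $e\cdot z_2\le0$, and consider the points $z_1=z_2+se\in B$ with $s\in[\sigma\lambda,2\sigma\lambda]$. After all monetary amounts are divided by $2s$, the subgame has taste difference and reservation value
\[
e\cdot\theta-e\cdot z_2-\frac s2,\qquad
\rho=\frac{r}{2s}\in I=\Big[\frac{r}{4\sigma\lambda},\frac{r}{2\sigma\lambda}\Big].
\]

Take two values $\rho$ and $\rho+\alpha$ in $I$, corresponding to $s$ and $\hat s$. We check that Lemma~\ref{pair} applies to the two rescaled games with $T=2$ and $H=\alpha$. For large $K$ we have $|e\cdot z_2|+s/2\le\alpha$. The taste differences are then bounded by $2$, and \eqref{tails} gives the two tail conditions. The taste differences differ by the constant $(s-\hat s)/2\le s\alpha/(2\rho)\le HT/\rho$. Finally, $\lambda^4\rho\ge K/(4\sigma)$ is as large as required.

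Return to the original units. For at least one of the two values, which we now denote by $s$, every price equilibrium satisfies $\max\{R_1,R_2\}\ge2c_0\alpha^2\lambda s$. Since $b\ge-s^2$, \eqref{quad} gives, for large $K$,
\[
R_1\ge R_2-2s^2-C_1\lambda^2s\ge R_2-c_0\alpha^2\lambda s .
\]
It follows that
\begin{equation}\label{good}
R_1(z_2+se,z_2)\ge c_0\alpha^2\sigma\lambda^2 .
\end{equation}

Thus \eqref{good} holds on at least half of every subinterval of $I$ of length $2\alpha$. As $I$ is long, it holds on at least a third of $I$. The derivative $ds/d\rho$ varies by a factor of four on $I$, so \eqref{good} holds on at least a twelfth of $[\sigma\lambda,2\sigma\lambda]$. This is true for at least half of all directions $e$. Integrating in polar coordinates about $z_2$, we see that \eqref{good} holds on a fraction of $B$ that is bounded below in terms of $d$, $\sigma$ and $C_1$. The same argument applies to Firm 2.
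\end{proof}

\begin{proof}[Proof of Proposition~\ref{main}]
By Lemma~\ref{secure} and \eqref{quad},
\[
\gamma\lambda^2\le V_i\le a^2+2C_1\lambda a .
\]
This gives both lower bounds. Both upper bounds will follow if we prove $a<M\lambda$ for a constant $M$.

Fix $\nu\in(0,1]$ with $800C_0\nu<\gamma$. Let $\omega_0$ be the infimum of $\Pr(|\theta-x|\le\nu)$ over $x$ in the support of $\theta$. It is positive, because the support is covered by finitely many balls of radius $\nu/2$ centered in the support. Put $M=\max\{40C_1,160C_0/\omega_0\}$, and suppose that $a\ge M\lambda$. For locations of norm at most $a$, the first error in \eqref{quad} is then at most $0.05a^2$.

Without loss of generality, the distance $a$ is attained in Firm 1's support. Firm 1 then has a best response $z_1$ with $0.9a^2\le|z_1|^2\le a^2$. Consider any $z_2$ in Firm 2's support.

If $|z_2|^2\ge0.8a^2$, then $R_1(z_1,z_2)\le0.15a^2$ and $R_1(0,z_2)\ge0.75a^2$.

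If $|z_2|^2<0.8a^2$, then every price equilibrium after $(z_1,z_2)$ has $R_2\ge0.05a^2$. We apply Lemma~\ref{weak} with the firms interchanged, $T=8a$ and $w=4a\nu$. The taste difference is an affine function of $\theta$ whose gradient has norm at most $4a$, so $\omega\ge\omega_0$. The choice of $M$ ensures that $0.05a^2\ge C_0\lambda T/\omega_0$. Hence
\[
R_1(z_1,z_2)\le\frac{C_0\lambda^2\cdot8a\cdot4a\nu}{0.05a^2}=640C_0\nu\lambda^2 .
\]

In both cases $R_1(z_1,z_2)\le\frac15R_1(0,z_2)+640C_0\nu\lambda^2$. Take expectations over $z_2$. Since $z_1$ is a best response and the origin is feasible,
\[
V_1\le\tfrac15V_1+640C_0\nu\lambda^2 .
\]
Thus $V_1\le800C_0\nu\lambda^2<\gamma\lambda^2$, which contradicts Lemma~\ref{secure}.
\end{proof}

\begin{remark}
Let $Z=[0,1]$ and let $\theta$ be uniform on $Z$. With no captives and no bound on prices, this is the model of d'Aspremont et al.\ (1979), in which the firms locate at $0$ and $1$. With any sufficiently small $\lambda>0$ and any $r\ge K\tau/\lambda^3$, both firms locate in $[1/2-K\lambda,1/2+K\lambda]$ in every equilibrium. Proposition~\ref{main} also covers shoppers distributed over a box, as in Irmen and Thisse (1998). Differentiation is then small in every characteristic, including the dominant one.
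\end{remark}

\section{Conclusions and Remarks}
When a few valuable captives induce the firms to hold deep sales, a product is rewarded for its appeal to the average shopper. With quadratic costs, differentiating by a distance $s$ still softens competition, but the gain is at most of order $\tau\lambda s$. Moving that far from the center raises mean transportation cost by $\tau s^2$. The two amounts are comparable when $s$ is of order $\lambda$, and this is the extent of differentiation that remains. The lower bound in Proposition~\ref{main} shows that the firms never both choose the exact center with certainty.

The results require captives to be valuable. Their mass is small, but the revenue $\lambda r$ that they offer is large compared with transportation costs. We have also assumed two firms, equal captive masses and a covered market. For costs other than quadratic, we have proved that both firms approach the minimum mean cost only under the conditions of Proposition~\ref{general}(b) or (c). We do not know whether $\lambda^3r$ can be replaced by $\lambda r$ in Proposition~\ref{main}, or whether the lottery can always be removed from Proposition~\ref{exist}.

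\appendix
\section{Existence of equilibrium}
\begin{proof}[Proof of Proposition~\ref{exist}]
Equilibrium prices lie in $[\lambda r_i/(1+\lambda),r_i]$. We claim that distributions on these intervals form an equilibrium with profits $(\pi_1,\pi_2)$ if and only if
\begin{gather}
\pi_i\ge p\,[\lambda+\Pr(P_j+\xi_i>p)]\qquad\text{for }0<p<r_i,\ i=1,2,\label{A1}\\
\E[\pi_1/P_1]+\E[\pi_2/P_2]=1+2\lambda .\label{A2}
\end{gather}
Necessity follows from \eqref{br} and \eqref{cover}. Conversely, taking limits from the left in \eqref{A1} gives \eqref{br}. Since $\E D_1(P_1)+\E D_2(P_2)=1+2\lambda$ always holds, \eqref{A2} then forces $D_i(P_i)=\pi_i/P_i$ with probability one. This proves the claim.

Conditions \eqref{A1} and \eqref{A2} are preserved when $r_i$ and $\pi_i$ converge and the distributions of $P_1,P_2,\xi$ converge weakly. Indeed, the probability of an open set is lower semicontinuous, and prices are bounded away from zero. If $\xi$ has no atoms, payoffs are continuous on compact strategy sets, and an equilibrium exists by Glicksberg (1952). For general $\xi$, add a vanishing independent uniform noise and pass to a convergent subsequence.

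The distribution of $\xi$ is weakly continuous in $(z_1,z_2)$. Thus price equilibria, together with their profits, form a nonempty-valued correspondence with compact graph. Let $Q(z_1,z_2)$ be the convex hull of the set of equilibrium profit vectors. Simon and Zame (1990) proved that, with compact metric strategy sets, a bounded upper hemicontinuous payoff correspondence with nonempty compact convex values has a Borel selection that admits a mixed Nash equilibrium. Apply this to $Q$. The lotteries over price equilibria that deliver a given vector in $Q(z_1,z_2)$ again form a nonempty-valued correspondence with compact graph. By the measurable selection theorem, such lotteries can be chosen measurably.
\end{proof}

\section{Equilibrium profits}
We first record two simple bounds:
\begin{equation}\label{crude}
P_i\ge\frac{\pi_i}{1+\lambda}\ge\frac{\lambda r}{3},\qquad |\pi_1-\pi_2|\le2T .
\end{equation}
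The first follows from \eqref{cover} and $\pi_i\ge\lambda r_i$. For the second, any positive price below $\pi_j/(1+\lambda)-T$ is feasible for Firm $i$ and attracts all shoppers. Hence $\pi_i\ge\pi_j-(1+\lambda)T$.

\begin{lem}\label{top}
We have $\min\{R_1,R_2\}\le20\lambda T$. If both rents are positive, then the highest point of each firm's support is at least $r-22T$.
\end{lem}
\begin{proof}
Let $\bar p_i$ be the highest point of Firm $i$'s support, and let $\bar p=\max\{\bar p_1,\bar p_2\}$. By \eqref{crude}, we may assume $\bar p\ge30T$. If $\bar p_j<\bar p_i-T$, then Firm $i$ has an optimal price at which it attracts no shoppers, so $R_i=0$.

Otherwise, let $J=[\bar p-3T,\bar p]$ and $m_i=\Pr(P_i\in J)>0$. Conditional on both prices lying in $J$, some firm $i$ serves at most half of the shoppers on average. That firm has an optimal price $p\in J$ at which it loses an expected mass of at least $m_j/2$ on the event $P_j\in J$. At the price $\bar p-5T$ it loses no shopper on that event. By \eqref{br},
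\[
\frac{m_j}{2}\le D_i(\bar p-5T)-D_i(p)\le\frac{\pi_i}{\bar p-5T}-\frac{\pi_i}{\bar p}
=\frac{5T\pi_i}{\bar p(\bar p-5T)} .
\]
Firm $i$ also has an optimal price $p'>\bar p-2T$, which attracts shoppers only when $P_j\in J$. Hence
\[
\pi_i\le p'(\lambda+m_j)\le\lambda p'+\frac{10T\pi_i}{\bar p-5T}.
\]
Solving for $\pi_i$ gives $\pi_i\le\lambda p'+10\lambda Tp'/(\bar p-15T)\le\lambda p'+20\lambda T$. Since $p'\le r_i$, we obtain $R_i\le20\lambda T$. Since $\pi_i\ge\lambda r_i$, we also obtain $\bar p\ge p'\ge r-21T$. Both $\bar p_1$ and $\bar p_2$ are at least $\bar p-T$.
\end{proof}

By Lemma~\ref{top} and \eqref{crude}, both rents are $O(T)$, and $\pi_i=\lambda r(1+O(\eps))$. Put
\[
\delta=\frac{\pi_1-\pi_2}{\lambda r},\qquad\beta=\frac{b}{\lambda r}.
\]
Both are $O(\eps)$, and $\pi_1/\pi_2=1+\delta+O(\eps^2)$.

Let $U$ be uniform on $[\lambda,1+\lambda]$. This is the distribution of $X_i$ in Varian's duopoly, and the next lemma gives the first-order correction to it. For $F\in C^2[0,3]$, define
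\[
\|F\|=\sup|F'|+\sup|F''|,\qquad \Lambda(F)=\E\big[F'(U)(\delta U-\beta U^2)\big].
\]

\begin{lem}\label{expand}
For every $F\in C^2[0,3]$,
\begin{align*}
\E F(X_1)&=\E F(U)+\Lambda(F)+O(\|F\|\eps^2),\\
\E F(X_2)&=\E F(U)-\Lambda(F)+O(\|F\|\eps^2).
\end{align*}
\end{lem}
\begin{proof}
Let $Y_i=\pi_i/(P_j+\xi_i)=(\pi_i/\pi_j)X_j/(1+\xi_iX_j/\pi_j)$. With uniform errors,
\begin{equation}\label{Y}
\begin{aligned}
Y_1&=X_2+\delta X_2-\frac{\xi}{\lambda r}X_2^2+O(\eps^2),\\
Y_2&=X_1-\delta X_1+\frac{\xi}{\lambda r}X_1^2+O(\eps^2).
\end{aligned}
\end{equation}
Let $\tilde Y_i=\max\{Y_i,\pi_i/r_i\}$. Both variables lie in $[0,3]$. They differ only when $r_i<P_j+\xi_i\le r_i+2T$, and then by $O(\eps)$. By \eqref{br}, this event has probability at most $R_i/r_i=O(\eps)$. Therefore $\E|\tilde Y_i-Y_i|=O(\eps^2)$.

For $v\le\pi_i/r_i$ we have $\Pr(\tilde Y_i<v)=0$. For $v>\pi_i/r_i$, inequality \eqref{br} at the price $\pi_i/v$ gives
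\[
\Pr(\tilde Y_i<v)=\Pr(P_j+\xi_i>\pi_i/v)\le v-\lambda .
\]
Thus $\tilde Y_i$ stochastically dominates $U$, and there is a copy $U_i$ of $U$ with $U_i\le\tilde Y_i$. Put $e_i=\E\tilde Y_i-\E U\ge0$. Then
\begin{equation}\label{couple}
\E|Y_i-U_i|\le e_i+O(\eps^2),\qquad \E|X_j-U_i|\le e_i+O(\eps).
\end{equation}

Now add the expectations of the two lines of \eqref{Y}. By \eqref{cover}, $\E X_1+\E X_2=2\E U$. Since $\xi$ is independent of prices,
\[
e_1+e_2=\delta(\E X_2-\E X_1)-\beta(\E X_2^2-\E X_1^2)+O(\eps^2).
\]
By \eqref{couple}, both differences in parentheses are $O(e_1+e_2+\eps)$. Hence $e_1+e_2=O(\eps(e_1+e_2)+\eps^2)$. For small $\eps_0$ this yields $e_1+e_2=O(\eps^2)$.

It follows that $\E F(Y_1)=\E F(U)+O(\|F\|\eps^2)$. On the other hand, Taylor's formula and \eqref{Y} give
\[
\E F(Y_1)=\E F(X_2)+\E\big[F'(X_2)(\delta X_2-\beta X_2^2)\big]+O(\|F\|\eps^2).
\]
The function of $X_2$ in brackets has Lipschitz constant $O(\|F\|\eps)$. By \eqref{couple}, its expectation is $\Lambda(F)+O(\|F\|\eps^2)$. This proves the second formula. The first follows in the same way from $Y_2$.
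\end{proof}

\begin{lem}\label{shift}
For $0<x<r_i$,
\[
\pi_i\,\E\big[P_i^{-2}\mathbf 1\{P_i\le x\}\big]\le\pi_j\,\E\big[P_j^{-2}\mathbf 1\{P_j\le x+2T\}\big].
\]
\end{lem}
\begin{proof}
For $0<h<\min\{T,r_i-x\}$, consider the feasible deviations
\[
P_i^h=P_i+h\mathbf 1\{P_i\le x\},\qquad P_j^h=P_j-h\mathbf 1\{P_j\le x+2T\}.
\]
Firm $i$'s share of the shoppers at $(P_i^h,P_j)$ is at least its share at $(P_i,P_j^h)$. If $P_i>x$, this follows from monotonicity. If $P_i\le x$ and $P_j\le x+2T$, the two price differences are equal. If $P_i\le x$ and $P_j>x+2T$, the first share is one.

Consequently $\E D_i(P_i^h)+\E D_j(P_j^h)\ge1+2\lambda$. By \eqref{br} and \eqref{cover},
\[
\E[\pi_i/P_i^h]+\E[\pi_j/P_j^h]\ge\E[\pi_i/P_i]+\E[\pi_j/P_j].
\]
Subtract the right side, divide by $h$, and let $h\to0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{profit}]
For $v\in[2\lambda,3\lambda]$, put $x=\pi_i/v$, which is less than $r_i$. The event $P_i\le x$ is the event $X_i\ge v$. The event $P_j\le x+2T$ implies $X_j\ge v-C\lambda\eps$ for an absolute constant $C$. Lemma~\ref{shift} therefore gives
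\begin{equation}\label{cut}
\E\big[X_i^2\mathbf 1\{X_i\ge v\}\big]\le\frac{\pi_i}{\pi_j}\,\E\big[X_j^2\mathbf 1\{X_j+C\lambda\eps\ge v\}\big].
\end{equation}
Choose a smooth distribution function $\chi$ that rises from $0$ to $1$ on $[2\lambda,3\lambda]$, with $\chi'=O(\lambda^{-1})$ and $\chi''=O(\lambda^{-2})$. Put $F(v)=v^2\chi(v)$, so that $\|F\|=O(1)$. The difference $\chi(X_j+C\lambda\eps)-\chi(X_j)$ is $O(\eps)$, and it vanishes unless $X_j\le3\lambda$. Integrating \eqref{cut} against $d\chi(v)$, we obtain
\[
\E F(X_i)\le(\pi_i/\pi_j)\E F(X_j)+O(\lambda^2\eps).
\]
This holds for both firms, so $\E F(X_1)=(1+\delta)\E F(X_2)+O(\lambda^2\eps+\eps^2)$. By Lemma~\ref{expand},
\[
2\Lambda(F)-\delta\,\E F(U)=O(\lambda^2\eps+\eps^2).
\]
The function $F(v)-v^2$ and its derivative are $O(\lambda)$ and vanish for $v\ge3\lambda$, and $\Pr(U\le3\lambda)\le2\lambda$. We may thus replace $F(v)$ by $v^2$ at a further cost of $O(\lambda^2\eps)$. The left side becomes
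\[
3\delta\,\E U^2-4\beta\,\E U^3=\delta\big[(1+\lambda)^3-\lambda^3\big]-\beta\big[(1+\lambda)^4-\lambda^4\big].
\]
Hence $\delta=(1+\lambda)\beta+O(\lambda^2\eps+\eps^2)$. Multiplying by $\lambda r$ gives \eqref{diff}. In turn, $R_1-R_2=b+O((\lambda+\eps)T)$. Together with $0\le\min\{R_1,R_2\}\le20\lambda T$, this gives \eqref{rent}.
\end{proof}

\section{Remaining proofs}
\begin{proof}[Proof of Lemma~\ref{weak}]
Take $C_0\ge208$, and assume $R_2>0$, since otherwise there is nothing to prove. As $R_1>20\lambda T$, Lemma~\ref{top} shows that $R_2\le20\lambda T$ and that both firms have optimal prices above $r-23T$.

Let $J=[r-24T,r]$ and $m_i=\Pr(P_i\in J)$. A price above $r-23T$ attracts shoppers only when the rival's price is in $J$. The price $r-26T$ attracts all shoppers in that event. Hence
\begin{equation}\label{masses}
R_1\le rm_2,\qquad m_1\le\frac{\pi_2}{r-26T}-\lambda=O(\lambda T/r).
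\end{equation}

Choose an optimal price $q>r-23T$ of Firm 2 such that the event $A=\{P_2\in J,\ P_2\le q\}$ has probability at least $m_2/2$. We can use the highest point of its support if that point is an atom, and a nearby optimal price otherwise. Firm 2's expected share of the shoppers at $q$ is at least $R_2/r$. Therefore Firm 1 has an optimal price $p\in J$ such that Firm 2's share $\phi$ at the prices $(p,q)$ satisfies
\begin{equation}\label{phi}
R_2\le rm_1\phi .
\end{equation}
For $0<h\le26T$, the optimality of $p$ gives
\begin{equation}\label{gain}
D_1(p-h)-D_1(p)\le\frac{\pi_1h}{p(p-h)}\le\frac{2\lambda h}{r}.
\end{equation}

Taking $p-h=r-26T$, we see that the expected mass of shoppers whom Firm 1 loses at $p$ on the event $P_2\in J$ is at most $52\lambda T/r$. Whenever $P_2<p-\xi_*-w$, it loses at least $\omega$. Thus
\[
\Pr(P_2\in J,\ P_2<p-\xi_*-w)\le\frac{52\lambda T}{r\omega}\le\frac{R_1}{4r}\le\frac{m_2}{4}.
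\]
The event $A\cap\{P_2\ge p-\xi_*-w\}$ therefore has probability at least $m_2/4$. On this event Firm 1 loses at least $\phi$ at the price $p$, and it loses nothing at $p-2w$. By \eqref{gain}, $\phi m_2/4\le4\lambda w/r$. Combining this with \eqref{masses} and \eqref{phi}, we obtain
\[
R_1R_2\le r^2m_1m_2\phi\le16\lambda w\,rm_1=O(\lambda^2Tw).
\]
Enlarging $C_0$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{pair}]
Suppose that each game has an equilibrium in which both rents are below $c_0\alpha\lambda H$. Hats refer to the second game. Put $\kappa=H/r\le\eps$ and $\kappa_i=\hat\pi_i/\pi_i-1$. Then $\kappa_i=\kappa(1+O(c_0))$. The hypotheses also give $|\Delta|\le\lambda H\eps$ and $\eps^2\le c_0\lambda^2\kappa$. Define
\[
h_1=\frac{\hat\pi_1-\pi_1}{1+\lambda},\qquad h_2=h_1-\Delta .
\]
For small $c_0$ and $\eps_0$, both numbers lie in $(0,H)$.

We let each firm imitate its strategy from the other game, shifted by $h_i$. Because $h_1-h_2=\Delta$, a shopper makes the same choice at the prices $(p_1,p_2)$ in the first game as at $(p_1+h_1,p_2+h_2)$ in the second. Hence $\E D_i(\hat P_i-h_i)+\E\hat D_j(P_j+h_j)=1+2\lambda$ for $i=1,2$. The number
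\begin{equation}\label{S}
S=\sum_{i=1}^2\E\Big[\frac{\hat\pi_i}{P_i+h_i}+\frac{\pi_i}{\hat P_i-h_i}\Big]-2(1+2\lambda)
\end{equation}
can thus be written as
\[
S=\sum_{i=1}^2\E\Big[\frac{\hat\pi_i}{P_i+h_i}-\hat D_i(P_i+h_i)\Big]
+\sum_{i=1}^2\E\Big[\frac{\pi_i}{\hat P_i-h_i}-D_i(\hat P_i-h_i)\Big].
\]

\emph{A lower bound on $S$.} The first sum is nonnegative by \eqref{br}, since $P_i+h_i\le r+H$. In the second sum, the integrand is nonnegative unless $\hat P_i-h_i>r$. In that case $D_i(\hat P_i-h_i)\le D_i(r)\le\pi_i/r$, so the integrand is at least $\pi_i/(r+H)-\pi_i/r\ge-2\lambda\kappa$. In the second game, Firm $j$ can charge $r+H$ and attract a mass of at least $\alpha$ of shoppers whenever $\hat P_i>r$. Therefore $\Pr(\hat P_i>r)\le\hat R_j/(\alpha r)\le c_0\lambda\kappa$, and
\begin{equation}\label{Slow}
S\ge-4c_0\lambda^2\kappa^2 .
\end{equation}

\emph{An upper bound on $S$.} Put $u_i=h_i/\pi_i$ and $u=u_1=\kappa_1/(1+\lambda)$. Then $u_2=u+O(\kappa\eps)$. On $[0,3]$, define
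\[
f_i(v)=\frac{(1+\kappa_i)v}{1+u_iv}-v=\kappa_iv-uv^2+O(\kappa\eps).
\]
The same error bound holds for the first three derivatives. We have $\hat\pi_i/(P_i+h_i)=X_i+f_i(X_i)$. The variable $W_i=\pi_i/(\hat P_i-h_i)$ satisfies $W_i+f_i(W_i)=\hat X_i$, and so
\[
W_i=\hat X_i-f_i(\hat X_i)+f_i(\hat X_i)f_i'(\hat X_i)+O(\kappa^3).
\]
Substitute these expressions into \eqref{S}. Using \eqref{cover} and Lemma~\ref{expand} in both games, we get
\[
S=(\Lambda-\hat\Lambda)(f_1-f_2)+\sum_{i=1}^2\E\big[f_i(U)f_i'(U)\big]+O(\kappa\eps^2).
\]
Here $\hat\delta-\delta=\kappa_1-\kappa_2+O(\eps^2)$, $\hat\beta-\beta=O(\eps^2)$, and $f_1'-f_2'=\kappa_1-\kappa_2+O(\kappa\eps)$. Up to $O(\kappa\eps^2)$, the first term is therefore
\[
-(\kappa_1-\kappa_2)^2\,\E U=-(\kappa_1-\kappa_2)^2\big(\tfrac12+\lambda\big).
\]
Next, $\E[f_i(U)f_i'(U)]=[f_i(1+\lambda)^2-f_i(\lambda)^2]/2$. Since $u(1+\lambda)=\kappa_1$, the sum is, up to $O(\kappa\eps^2)$,
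\[
\tfrac12(1+\lambda)^2(\kappa_1-\kappa_2)^2-\tfrac12\lambda^2\big[(\kappa_1-u\lambda)^2+(\kappa_2-u\lambda)^2\big].
\]
Adding the two expressions gives
\[
S=-\lambda^2(\kappa_1-u\lambda)(\kappa_2-u\lambda)+O(\kappa\eps^2).
\]
Each factor $\kappa_i-u\lambda$ equals $\kappa/(1+\lambda)+O(c_0\kappa)$, and $\kappa\eps^2\le c_0\lambda^2\kappa^2$. Hence $S\le(-\frac14+O(c_0))\lambda^2\kappa^2$. For a sufficiently small absolute constant $c_0$, this contradicts \eqref{Slow}.
\end{proof}

\end{document}
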